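\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,enumerate}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\EMJS}{\mathsf{EMJS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Deterministic Polynomial-Time 10.9-Approximation for Offline Energy-Efficient Job Scheduling in Mobile-Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile-edge computing, a moving device can save energy by uploading a job, having it processed on a fraction of a server, and downloading the result before a deadline. Gao, Kumar and Easwaran formulated the resulting problem of non-preemptive scheduling, mapping and resource allocation. For its offline version, they gave a randomized pseudo-polynomial algorithm that saves at least $1/23$ of the optimal energy in expectation. For the same offline problem, we give a deterministic polynomial-time algorithm, $\mathtt{SSJS}$, that saves at least $1/10.9$ of the optimum. It allows arbitrary allocation options and any number of machines, and it needs no extra speed or capacity. The algorithm divides the value of every job fractionally between two subproblems, in which servers are shared and used exclusively, respectively. Each subproblem is rounded by its own local search. A new discretization of start times removes the pseudo-polynomial dependence on the time horizon.
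\end{abstract}

\section{Introduction}
Battery-powered devices increasingly run computations that are both expensive and urgent. Mobile-edge computing (MEC) lets such a device hand a job to a nearby server. The job then passes through three contended resources: a wireless uplink, a server, and a wireless downlink. The movement of the device determines which channels it can reach and when. A channel carries one job at a time, whereas a server can be divided among several jobs, whose processing times depend on the fractions they receive.

Gao, Kumar and Easwaran \cite{gke} combined these decisions in the Energy Maximization Job Scheduling Problem ($\EMJS$). Their main theorem states that their algorithm $\mathtt{LHJS}$ is a randomized $23$-approximation for offline $\EMJS$. (A $\rho$-approximation saves at least $1/\rho$ of the optimal energy.) $\mathtt{LHJS}$ treats \emph{light} allocations, of at most half a server, separately from \emph{heavy} ones. It obtains ratios $16$ and $7$ for the two classes, and these add up. It also enumerates all start times, so its running time is pseudo-polynomial. We know of no better published guarantee for $\EMJS$.

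This paper improves the ratio, removes the randomization, and makes the running time polynomial. Our contributions are as follows.
\begin{itemize}
\item We give a deterministic polynomial-time $10.9$-approximation for offline $\EMJS$, called Soft-Split Job Scheduling ($\mathtt{SSJS}$). Its ratio can be made any constant above $1395/128$ (Theorem~\ref{thm:main}).
\item We construct polynomially many start times that preserve the value of our relaxations up to an arbitrarily small loss (Proposition~\ref{prop:grid}).
\item We round the shared-server relaxation with loss close to $101/16$, by a local search in which the value of a job falls as its server fills up (Theorem~\ref{thm:light}).
\item We round the exclusive-server relaxation with loss close to $587/128$, although it must carry part of the value of the light jobs too (Theorem~\ref{thm:heavy}).
\end{itemize}
These are worst-case results. The degree of the polynomial is large, and we report no experiments.

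\section{Related Work}
Studies of deadline-constrained offloading differ in the contention they model and in whether they give guarantees; see \cite{gke} for an overview. Among later studies, Kumar and Gautam \cite{kg} give a heuristic for multi-stage offloading under mobility. Gao \emph{et al.} \cite{fastsa} give a $10$-approximation for allocating bandwidth and computing units. However, \emph{their allocations are static and no operations are placed in time}, so that result does not apply to $\EMJS$.

A second group of studies maximizes throughput. Recent advances \cite{agtw,ckk} concern jobs with one operation that occupies a whole machine. Bar-Noy \emph{et al.} \cite{barnoy} handle one operation with a fractional demand, using the light--heavy split. For jobs made of $t$ intervals, Bar-Yehuda \emph{et al.} \cite{split} obtain ratio $2t$. Ben Yamin \emph{et al.} \cite{flow} obtain ratio $2m+1$ for $m$-machine flow shops in pseudo-polynomial time. Bar-Yehuda and Rawitz \cite{demands} obtain ratio $6t$ when each job has one demand common to all its intervals. In $\EMJS$, by contrast, \emph{a job takes two whole channels but an arbitrary fraction of a server}.

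Our proofs use several known ideas. The fractional split is a relaxed form of the dual feasible functions of bin packing \cite{fs}. The weighted potential for asymmetric interference is inspired by work on majority colorings \cite{ks}. Local search by claw swaps under a power of the weights is due to Berman \cite{berman}. Halving a degree bound by treating vertices with a single chosen neighbor separately goes back to Fajtlowicz \cite{faj}; see \cite{mr} for a fractional coloring version. We also use the round-or-cut method \cite{carr}, which Hajiaghayi and Mittal \cite{hm} recently applied to set packing. The guarantees of \cite{berman,hm} for independent sets depend on the largest induced star in the conflict graph. In $\EMJS$ this is unbounded, since one long operation can overlap many short ones.

\section{System Model and Problem Formulation}
\subsection{System Architecture}
We use the model of \cite{gke}. There are $N$ jobs, and time consists of the slots $1,\dots,\Delta$. The \emph{machines} are uplink channels, servers and downlink channels. The superscripts $u,p,d$ denote the corresponding three \emph{stages}. All operations are non-preemptive. In each slot a channel serves at most one job, and the allocations on a server sum to at most $1$.

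A \emph{mode} of a job is a choice of an uplink coverage window, a capable server, one of that server's allocation options, and a downlink coverage window. There are polynomially many modes.

\subsection{Energy and Timing Model}
A mode determines the following data:
\begin{itemize}
\item three machines, an allocation $c\in(0,1]$, and a saved energy $e$;
\item positive integer durations $d^u,d^p,d^d$ and nonnegative integer forwarding delays $d^{u,p},d^{p,d}$;
\item windows $T^u,T^d\subseteq[1,\Delta]$, namely the two coverage windows intersected with the job's lifetime.
\end{itemize}
The physical formulas for these quantities \cite{gke} play no role here. We take them as rational numbers written in binary, and discard modes with $e\le0$. We write $st(I)$ and $et(I)$ for the first and last slot of an interval $I$.

\subsection{Problem Formulation}
\begin{definition}[Schedule Instance \cite{gke}]
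An instance is a mode together with integer start times $t^u,t^p,t^d$. Its operation intervals $I^*=[t^*,t^*+d^*-1]$ must satisfy $I^u\subseteq T^u$, $I^d\subseteq T^d$ and
\[
t^u+d^u+d^{u,p}\le t^p,\qquad t^p+d^p+d^{p,d}\le t^d.
\]
\end{definition}
We write $c_v,e_v,I^*_v$ for the data of instance $v$, and $e(S)=\sum_{v\in S}e_v$. Consider these constraints on a vector $x\ge0$ indexed by instances:
\begin{align}
\textstyle\sum_{v\text{ of job }j}x_v&\le1&&\text{for all jobs }j,\label{eq:job}\\
\textstyle\sum_{v\text{ on }m\text{ at }t}x_v&\le1&&\text{for all channels $m$, slots $t$},\label{eq:chan}\\
\textstyle\sum_{v\text{ on }m\text{ at }t}c_vx_v&\le1&&\text{for all servers $m$, slots $t$}.\label{eq:serv}
\end{align}
A \emph{schedule} is a set of instances whose indicator vector satisfies \eqref{eq:job}--\eqref{eq:serv}. Offline $\EMJS$ asks for a schedule $S$ maximizing $e(S)$. We denote the maximum by $\OPT$.

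Two instances \emph{conflict}, written $v\sim w$, if they belong to the same job or overlap in time on some machine. A set is \emph{exclusive} if no two distinct members conflict. Every exclusive set is a schedule.

We say that $w$ \emph{covers} $v$ in stage $*$, written $w\rhd_*v$, if they use the same machine in that stage and $st(I_v^*)\in I_w^*$. If two operations overlap on a machine, one of their instances covers the other. Every instance covers and conflicts with itself.

\section{An Approximation Algorithm for Offline EMJS}
Fix an integer $h\ge64$, and let $\eps=1/h$ and $q=h^2$. Throughout, ``polynomial'' means polynomial in the input size for fixed $h$. We write $t^+=\max\{t,0\}$. Let $\sigma=19/16$ and
\[
\lambda(c)=\tfrac34c+\tfrac78\bigl(c-\tfrac14\bigr)^+\quad\text{for }c\le\tfrac34,
\]
with $\lambda(c)=1$ for $c\ge\frac34$. Put $\lambda_v=\lambda(c_v)$, so $\frac34c_v\le\lambda_v\le1$.

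$\mathtt{SSJS}$ (Algorithm~\ref{alg:main}) works with a polynomial-size set $V$ of instances, built in Section~\ref{sec:grid}. It uses three polytopes in $\mathbb R_{\ge0}^V$, each subject to \eqref{eq:job} and \eqref{eq:chan}:
\begin{itemize}
\item $P_L$ is further subject to \eqref{eq:serv};
\item $P_H$ is further subject to $\sum_{v\text{ on }m\text{ at }t}z_v\le\sigma$ for all servers $m$ and slots $t$;
\item $Z$ further requires $z/\sigma$ to be a convex combination of indicator vectors of exclusive sets. Thus $Z\subseteq P_H$.
\end{itemize}
Machine constraints are needed only at slots where an operation of $V$ starts. Hence $P_L$ and $P_H$ have descriptions of polynomial size.

\begin{algorithm}[t]
\caption{Soft-Split Job Scheduling ($\mathtt{SSJS}$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Construct $V$; if it is empty, return $\emptyset$.
\STATE Find $x\in P_L$ maximizing $\sum_v(1-\lambda_v)e_vx_v$.
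\STATE $S_L\leftarrow\mathtt{LoadSearch}(x)$.
\STATE Compute $S_H$ by the ellipsoid method, with $\mathtt{SwapRound}$ as oracle (Theorem~\ref{thm:heavy}).
\STATE Return whichever of $S_L,S_H$ saves more energy.
\end{algorithmic}
\end{algorithm}

\emph{Motivation for $\mathtt{SSJS}$.} On a shared server, large allocations are hard to fit. Under exclusive use, small allocations are costly, because an optimal schedule may run many of them at once. We therefore recover the share $1-\lambda_v$ of each instance's value from the first subproblem and the share $\lambda_v$ from the second. The next lemma controls both costs.

\begin{lemma}\label{lem:split}
\begin{enumerate}[(i)]
\item If $\sum_ic_i\le1$, then $\sum_i\lambda(c_i)\le\sigma$.
\item If $c\le\frac34$ and $b=1-c$, then
\[
(1-\lambda(c))\bigl(\tfrac{37}{16}+\tfrac1b\bigr)+\tfrac1b\le\tfrac{69}{16}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
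(i) We have $\lambda(c)\le\frac34c+\frac78\min\{(c-\frac14)^+,\frac12\}$. These minima sum to at most $\frac12$. This is clear if at most one $c_i$ exceeds $\frac14$, and otherwise the sum is at most $1-\frac24$. Finally, $\frac34+\frac7{16}=\sigma$.

(ii) The factor $1-\lambda(c)$ equals $\frac{13}{32}(4b-1)$ for $b\in[\frac14,\frac34]$, and $\frac14(1+3b)$ for $b\in[\frac34,1]$. On each piece the left side is an affine function plus a positive multiple of $1/b$, so it is convex. Its values at $b=\frac14,\frac34,1$ are $4$, $\frac{3299}{768}$ and $\frac{69}{16}=\frac{3312}{768}$.
\end{IEEEproof}

\subsection{A Polynomial-Size Set of Schedule Instances}\label{sec:grid}
Let $D$ be the set of operation durations over all modes. Let $G$ consist of all numbers obtained by adding a sum of at most $2q$ elements of $D$ (repetitions allowed) to a number $m2^k$, where $m,k$ are integers with $0\le m\le16N^2$ and $1\le2^k\le\Delta$. The set $G$ has polynomial size.

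Let $V$ be the set of instances with
\begin{align*}
t^u&\in\Gamma:=\{st(T^u)\}+G,\\
t^p&\in\Gamma+\{d^u+d^{u,p}\}+G,\\
et(I^d)&\in\{et(T^d)\}-G.
\end{align*}
Here the sets in braces range over all modes, and sums and differences of sets are elementwise. The set $V$ can be listed in polynomial time.

We first treat a single machine. Deleting a few random operations creates slack that lets us round most of the other durations.

\begin{lemma}\label{lem:shift}
Consider $n\le N$ disjoint operations with durations $d_i\in D$, start times $s_i$ and integer release times $r_i$, where $1\le r_i\le s_i\le\Delta$. There is a random subset, containing each operation with probability at least $1-2\eps$, whose members are disjoint at new start times
\[
s_i'\in[r_i,s_i]\cap(\{r_1,\dots,r_n\}+G).
\]
\end{lemma}
\begin{IEEEproof}
Number the operations by start time, and mark each independently with probability $\eps$. For $j\le i$, define the slack
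\[
a(j,i)=s_i-r_j-\textstyle\sum_{l\in[j,i)\text{ unmarked}}d_l .
\]
Then $a=a_0+a_1\le\Delta$, where $a_1(j,i)$ is the total marked duration in $[j,i)$ and $a_0(j,i)\ge0$ does not depend on the marks. Since $s_{i+1}\ge s_i+d_i$, the slack is nondecreasing in $i$.

Let $U(j,i)$ be the largest power of two that is at most $\max\{1,a(j,i)/(2N)\}$. Call $l\in[j,i)$ \emph{long} for $(j,i)$ if $d_l>4a(j,i)$. Let $F(j,i)$ be the sum of the unmarked durations in $[j,i)$, where each one that is not long is rounded up to a multiple of $U(j,i)$. Rounding adds at most $a(j,i)/2$ in total, so
\begin{equation}\label{eq:slack}
s_i-a(j,i)\le r_j+F(j,i)\le s_i-a(j,i)/2.
\end{equation}
Set $s_i'=\max_{j\le i}(r_j+F(j,i))$. Then $r_i\le s_i'\le s_i$. Each summand of $F(j,i)$ is nondecreasing in $i$. Hence, for unmarked $i<i'$, we have $F(j,i')\ge F(j,i)+d_i$ and so $s'_{i'}\ge s_i'+d_i$. The unmarked operations therefore remain disjoint.

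Now fix $i$, omit it from the notation, and let $j^*$ attain the maximum. By \eqref{eq:slack},
\begin{equation}\label{eq:argmax}
a(j^*)\le2a(j)\quad\text{for all }j\le i.
\end{equation}
Keep $i$ if it is unmarked and at most $2q$ operations are long for $j^*$. Since $a<4NU$, every rounded summand is at most $16NU$. So a kept operation has $F(j^*)\in G$, as required.

It remains to bound the probability of more than $2q$ long operations. Let $j_0$ be the largest $j$ such that $[j,i)$ contains at least $q$ operations longer than $a_0(j)$. This index does not depend on the marks. If it does not exist, or if $j^*>j_0$, then fewer than $q$ operations are long for $j^*$. If it exists, consider two events.
\begin{itemize}
\item $E_1$: one of the $q$ longest operations in $[j_0,i)$ is marked.
\item $E_2$: the set $J=\{l<j_0:d_l>2a(j_0)\}$ has fewer than $q$ elements, or one of its $q$ largest indices is marked.
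\end{itemize}
The set $J$ depends only on the marks in $[j_0,i)$. Thus each event fails with probability at most $(1-\eps)^q\le\exp(-h)\le\eps/2$.

Suppose that both events hold and $j^*\le j_0$. By $E_1$, $a_1(j_0)>a_0(j_0)$, so $a(j^*)\ge a_1(j_0)\ge a(j_0)/2$. Every operation that is long for $j^*$ is therefore longer than $2a(j_0)$. Fewer than $q$ of them lie in $[j_0,i)$, since they are longer than the marked operation of $E_1$. The others lie in $J\cap[j^*,j_0)$. By \eqref{eq:argmax} this set has no marked element, so by $E_2$ it has fewer than $q$ elements. Altogether, $i$ is discarded with probability at most $2\eps$.
\end{IEEEproof}

Lemma~\ref{lem:shift} does not apply directly to a server that runs jobs in parallel. We apply it to a random sequence of disjoint operations on that server, and then average.

\begin{proposition}\label{prop:grid}
There are $x\in P_L$ and $z\in Z$ with
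\[
\textstyle\sum_v(1-\lambda_v)e_vx_v+\sum_ve_vz_v\ge(1-6\eps)\OPT.
\]
\end{proposition}
\begin{IEEEproof}
Let $S^*$ be an optimal schedule. Let $\mu:S^*\to(0,1]$ sum to at most $1$ over the instances running on any server in any slot. We build a random exclusive set $T\subseteq V$ in three steps.

First, apply Lemma~\ref{lem:shift} on each uplink, with release times $st(T^u)$. Apply it in reversed time on each downlink, with $et(T^d)$ in the role of the release time. Uploads move earlier and downloads move later, within their windows.

Second, and independently, select a random set of disjoint processing operations on each server so that $o\in S^*$ is selected with probability $\mu_o$. This is possible because the incidence matrix of slots and intervals is totally unimodular.

Third, on each server, apply Lemma~\ref{lem:shift} to the selected instances whose upload and download were both kept. The release time is the new upload start time plus $d^u+d^{u,p}$.

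Let $T$ consist of the survivors, at their new times. All timing constraints hold, and $T$ is an exclusive subset of $V$. It contains a retimed copy of $o$ with probability between $(1-6\eps)\mu_o$ and $\mu_o$.

For a copy $v$ of $o$, put $\xi_v=\Pr[v\in T]/\mu_o$, and put $\xi_v=0$ for all other $v$. Then $\xi$ satisfies \eqref{eq:job}, and the copies of $o$ have total mass at least $1-6\eps$. Fix a channel and a slot. By independence, the copies of $o$ that use this slot have mass at most the probability that the first step keeps $o$ on this channel and places it over the slot. These events are disjoint for different $o$, so $\xi$ satisfies \eqref{eq:chan}.

With $\mu_o=c_o$, take $x=\xi$. Then $c_vx_v=\Pr[v\in T]$, which gives \eqref{eq:serv}. With $\mu_o=\lambda_o/\sigma$, which Lemma~\ref{lem:split}(i) allows, take $z_v=\lambda_v\xi_v=\sigma\Pr[v\in T]$. Then $z\le\xi$, so $z\in Z$. Each $o\in S^*$ contributes at least $(1-6\eps)e_o$ to the two sums together.
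\end{IEEEproof}

In particular, $V=\emptyset$ implies $\OPT=0$. From now on let $V\ne\emptyset$ and $e_{\max}=\max_{v\in V}e_v$. A single instance is a schedule, so $e_{\max}\le\OPT$.

\subsection{The LoadSearch Algorithm for Shared Servers}
Fix $x\in P_L$. In this subsection all instances are taken from $V_L=\{v:x_v>0,\ c_v<\frac34\}$, since the others contribute nothing to $\sum_v(1-\lambda_v)e_vx_v$. Let $b_v=1-c_v$ and $\eta=\eps e_{\max}/N$, and define
\begin{align*}
\nu_v&=\textstyle\sum_{w\rhd_pv}c_w^2x_w,\qquad
\alpha_v=\frac{37}{16}+\frac1{b_v}+\frac{3\nu_v}{4b_v},\\
B(w,v)&=\one[w\rhd_uv]+\one[w\rhd_dv]+\tfrac{c_w}{b_v}\one[w\rhd_pv].
\end{align*}
The number $B(w,v)$ measures how much $w$ obstructs the starts of the operations of $v$. By \eqref{eq:chan}, \eqref{eq:serv} and $\lambda_w\ge\frac34c_w$,
\begin{align}
\textstyle\sum_wx_wB(w,v)&\le2+\tfrac1{b_v}\le\tfrac{96}{101}\alpha_v,\label{eq:B1}\\
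\textstyle\sum_w(1-\lambda_w)x_wB(w,v)&\le2+\tfrac1{b_v}-\tfrac{3\nu_v}{4b_v}.\label{eq:B2}
\end{align}
The last step of \eqref{eq:B1} uses $1/b_v\le4$.

We first compute weights $f$ that discount each instance for the obstruction it causes. Let $\pi_w(f)=\sum_vx_vf_vB(w,v)$.

\begin{lemma}\label{lem:fix}
In polynomial time one can find $f\in[0,e_{\max}]^{V_L}$ such that, for all $w$,
\begin{align}
\alpha_wf_w+\pi_w(f)&\ge e_w-\eta,\label{eq:fix1}\\
\alpha_wf_w+\pi_w(f)&\le e_w+\eta\quad\text{if }f_w>0.\label{eq:fix2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $H(f)_w=(e_w-\pi_w(f))^+/\alpha_w$ and $\|f\|=\sum_vx_v\alpha_v|f_v|$. By \eqref{eq:B1},
\[
\|H(f)-H(f')\|\le\tfrac{96}{101}\|f-f'\|.
\]
Also $\|H(0)\|\le Ne_{\max}$. Starting from $0$, $O(\log(N/\eps))$ iterations therefore give consecutive iterates $f'$ and $f=H(f')$ with $\|f-f'\|\le\eta$. Since $B(w,v)\le\alpha_v$, we have $|\pi_w(f)-\pi_w(f')|\le\eta$. Both claims follow.
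\end{IEEEproof}

For a set $A$, let $s_v(A)=\sum_{w\in A\setminus\{v\},\,w\rhd_pv}c_w$ be the load that $v$ finds when its processing starts. Define
\[
g_v(s)=\bigl(1-\tfrac s{b_v}\bigr)\bigl(1+\tfrac{3s}4\bigr),\qquad
\Phi(A)=\sum_{a\in A}f_ag_a(s_a(A)).
\]
On $s\ge0$ the function $g_v$ decreases from $1$, and it is nonnegative exactly when $s\le b_v$. Let $X_A(v)$ be the set of members of $A$ that belong to the job of $v$ or that $v$ covers on a channel. $\mathtt{LoadSearch}$ (Algorithm~\ref{alg:load}) evicts these members when it inserts $v$.

\begin{algorithm}[t]
\caption{$\mathtt{LoadSearch}(x)$}\label{alg:load}
\begin{algorithmic}[1]
\STATE Compute $f$ by Lemma~\ref{lem:fix}; $A\leftarrow\emptyset$.
\WHILE{some $v$ has $f_v>0$, $\sum_{a\in A}B(a,v)<1$ and $\Phi((A\setminus X_A(v))\cup\{v\})>\Phi(A)+\eta$}
\STATE $A\leftarrow(A\setminus X_A(v))\cup\{v\}$.
\STATE While some $a\in A$ has $s_a(A)>b_a$, delete it.
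\ENDWHILE
\STATE Return $S_L=A$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
$\mathtt{LoadSearch}$ returns a schedule in polynomial time.
\end{lemma}
\begin{IEEEproof}
No member of $A$ covers an inserted instance on a channel, so line 3 preserves \eqref{eq:job} and \eqref{eq:chan}. After line 4, consider the members running on a server in some slot, and let $a$ be one that started last. All the others cover $a$, so the load is at most $c_a+s_a(A)\le1$.

Line 4 removes negative terms of $\Phi$ and lowers the other loads, so it does not decrease $\Phi$. Since $\Phi\le Ne_{\max}$, there are at most $N^2/\eps$ iterations.
\end{IEEEproof}

\begin{theorem}\label{thm:light}
For every $x\in P_L$, the output of $\mathtt{LoadSearch}$ satisfies
\[
\textstyle\sum_v(1-\lambda_v)e_vx_v\le\frac{101}{16}e(S_L)+14\eps e_{\max}.
\]
\end{theorem}
\begin{IEEEproof}
Write $A=S_L$, $s_v=s_v(A)$ and $F=\sum_vx_vf_v$. Inserting $v$ lowers the existing terms of $\Phi$ by at most
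\begin{align*}
\mathrm{loss}(v)={}&\textstyle\sum_{a\in X_A(v)}f_ag_a(s_a)\\
&+\textstyle\sum_{a\in A:\,v\rhd_pa}f_a\bigl(g_a(s_a)-g_a(s_a+c_v)\bigr),
\end{align*}
which is nonnegative. We claim that every $v$ satisfies
\begin{equation}\label{eq:local}
\textstyle f_v\bigl(1-\sum_{a\in A}B(a,v)\bigr)\le\mathrm{loss}(v)+\eta.
\end{equation}
This is trivial unless the left side is positive. In that case it equals $f_v(1-s_v/b_v)\le f_vg_v(s_v)$, which is at most the new term that $v$ would contribute to $\Phi$. The stopping condition then gives \eqref{eq:local}.

Fix $a\in A$, and abbreviate $b=b_a$ and $s=s_a$. By \eqref{eq:job} and \eqref{eq:chan}, the instances $v$ with $a\in X_A(v)$ have total $x$-mass at most $3$. Moreover,
\[
g_a(s)-g_a(s+c)=\bigl(\tfrac1b-\tfrac34+\tfrac{3s}{2b}\bigr)c+\tfrac{3c^2}{4b}.
\]
By \eqref{eq:serv}, the coefficient of $f_a$ in $\sum_vx_v\,\mathrm{loss}(v)$ is at most
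\begin{align*}
&3g_a(s)+\tfrac1b-\tfrac34+\tfrac{3s}{2b}+\tfrac{3\nu_a}{4b}\\
&\quad=\alpha_a-\tfrac1{16}+\bigl(\tfrac94-\tfrac3{2b}\bigr)s-\tfrac{9s^2}{4b}\\
&\quad\le\alpha_a-\bigl(\tfrac14-\tfrac{3s}2\bigr)^2\le\alpha_a,
\end{align*}
where we used $b\le1$. Multiply \eqref{eq:local} by $x_v$ and sum. Since $\sum_vx_v\le N$ and $|A|\le N$, inequality \eqref{eq:fix2} gives
\begin{equation}\label{eq:Fupper}
F\le\sum_{a\in A}(\alpha_af_a+\pi_a(f))+N\eta\le e(A)+2N\eta.
\end{equation}

Next, multiply \eqref{eq:fix1} by $(1-\lambda_w)x_w$, sum, and apply \eqref{eq:B2}. This bounds $\sum_w(1-\lambda_w)e_wx_w$ by
\[
N\eta+\sum_vx_vf_v\Bigl((1-\lambda_v)\alpha_v+2+\tfrac1{b_v}-\tfrac{3\nu_v}{4b_v}\Bigr).
\]
The terms containing $\nu_v$ have a nonpositive sum. By Lemma~\ref{lem:split}(ii), the bracket is therefore at most $2+\frac{69}{16}=\frac{101}{16}$. Now \eqref{eq:Fupper} and $1+\frac{101}8<14$ finish the proof.
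\end{IEEEproof}

\subsection{The SwapRound Algorithm for Exclusive Servers}
We begin with a weighted form of the endpoint count in \cite{split} and \cite[Proposition~1]{gke}.

\begin{lemma}\label{lem:pairs}
For $z\in P_H$ and $f\in\mathbb R_{\ge0}^V$, summing over ordered pairs,
\[
\textstyle\sum_{v\sim w}z_vz_w\min\{f_v,f_w\}\le\frac{59}8\sum_vz_vf_v.
\]
\end{lemma}
\begin{IEEEproof}
Pairs within one job contribute at most $\sum_vz_vf_v$. In every other conflicting pair, one instance covers the other, and we bound the minimum by the value of the covered instance. The instances covering any $v$ have mass at most $2+\sigma$. Counting both orders gives the factor $1+2(2+\sigma)=\frac{59}8$.
\end{IEEEproof}

Given $z\in P_H$, $\mathtt{SwapRound}$ (Algorithm~\ref{alg:swap}) tries to build exclusive sets $A_1,\dots,A_Q$ whose average nearly dominates $\kappa z$. Its parameters are
\begin{gather*}
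\rho=\tfrac{17}{16}\cdot\tfrac{59}{16}+\tfrac9{16}\sigma=\tfrac{587}{128},\qquad\kappa=(1-6\eps)/\rho,\\
\gamma=\frac{\eps^3}{N|V|},\qquad\tau=\frac{\eps^2\gamma^q}2,\qquad Q=\Bigl\lceil\frac{2qN}\tau\Bigr\rceil.
\end{gather*}
The current sets determine, for each instance, a frequency, a shortfall and a weight:
\[
y_v=\tfrac1Q|\{i:v\in A_i\}|,\quad f_v=(\kappa z_v-y_v)^+,\quad\varphi_v=f_v^{\,q}.
\]
Let $\partial_A(T)$ be the set of members of $A$ that conflict with some member of $T$.

\begin{algorithm}[t]
\caption{$\mathtt{SwapRound}(z)$}\label{alg:swap}
\begin{algorithmic}[1]
\STATE $A_1,\dots,A_Q\leftarrow\emptyset$.
\WHILE{some $i$ and some exclusive $T\subseteq V$ with $|T|\le h+2$ satisfy $\varphi(T)>\varphi(\partial_{A_i}(T))+\tau$}
\STATE $A_i\leftarrow(A_i\setminus\partial_{A_i}(T))\cup T$; update $y,f,\varphi$.
\ENDWHILE
\STATE If $z$ violates \eqref{eq:cut} for some $A=A_i$ and $a\in A$, return that inequality.
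\STATE Otherwise return the $A_i$ that saves the most energy.
\end{algorithmic}
\end{algorithm}

The inequalities in line 4 are defined from the final weights. Fix $A=A_i$ and $v\in V^+:=\{v:f_v\ge\gamma\}$. The stopping condition gives $\varphi(\partial_A(v))\ge\varphi_v-\tau>0$. Let $a(v)$ be a member of $\partial_A(v)$ of largest weight, and put
\[
\omega_v=\bigl(\varphi_v-\varphi(\partial_A(v)\setminus\{a(v)\})\bigr)^+.
\]
This is the gain from inserting $v$ if $a(v)$ could be removed for free. It satisfies $\omega_v\le\min\{\varphi_v,\varphi_{a(v)}+\tau\}$. Call $v\in V^+$ \emph{critical} for $A$ if $\omega_v\ge\eps(\varphi_v+\varphi_{a(v)})$. Let $C_a$ be the set of critical $v$ with $a(v)=a$. Line 4 tests
\begin{equation}\label{eq:cut}
\textstyle\sum_{v\in C_a}\omega_vz_v\le\sigma(1+\eps)\varphi_a.
\end{equation}
For $v\in C_a$ we have $\varphi_a\ge\eps\varphi_v-\tau\ge\eps\varphi_v/2$. Since $(1+2\eps)^q\ge2/\eps$, it follows that
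\begin{equation}\label{eq:crit}
\tau\le\eps\varphi_a\quad\text{and}\quad f_v\le(1+2\eps)f_a.
\end{equation}

\begin{lemma}\label{lem:valid}
$\mathtt{SwapRound}$ runs in polynomial time. Each inequality \eqref{eq:cut}, with its coefficients held fixed, is valid for $Z$.
\end{lemma}
\begin{IEEEproof}
Consider $\Psi(y)=\sum_vf_v^{\,q+1}/(q+1)\in[0,N]$. Its gradient is $-\varphi$, and each summand has second derivative at most $q$. A swap changes at most $2N$ coordinates of $y$, each by $1/Q$. It therefore lowers $\Psi$ by at least $\tau/Q-qN/Q^2\ge\tau/(2Q)$. So there are polynomially many swaps, and each can be found by enumeration.

For validity, it suffices to show that $\omega(T)\le(1+\eps)\varphi_a$ for every exclusive $T\subseteq C_a$. Suppose that $T$ violates this. Every member has $\omega_v\ge\eps\varphi_a>0$, so we may pass to a violating subset with $|T|\le h+2$. Then, by \eqref{eq:crit},
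\[
\varphi(T)-\varphi(\partial_A(T))\ge\omega(T)-\varphi_a>\eps\varphi_a\ge\tau.
\]
This contradicts the stopping condition.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
If $\mathtt{SwapRound}(z)$ returns a set, that set saves at least $\kappa\sum_ve_vz_v-\eps e_{\max}$.
\end{lemma}
\begin{IEEEproof}
We show that $F=\sum_vz_vf_v$ is small. For $f_v>0$, define the charge
\[
K(w,v)=\frac{\varphi_w}{\varphi_w+\varphi_v}+\frac1{16}\one[\varphi_w>\varphi_v].
\]
Fix $A=A_i$ and $v\in V^+$, and write $a=a(v)$. Since $a$ has the largest weight in $\partial_A(v)$,
\[
\sum_{w\in\partial_A(v)}\frac{\varphi_w}{\varphi_w+\varphi_v}
\ge\frac{\varphi(\partial_A(v))}{\varphi_a+\varphi_v}
\ge1-\frac{\omega_v}{\varphi_a+\varphi_v}.
\]
If $v$ is not critical, the last fraction is below $\eps$. If $v$ is critical, we use
\[
\frac1{1+t}\le\frac{\one[t>1]}{16}+\frac9{16t}\qquad(t>0).
\]
For $t\le1$ this follows from $1+t\ge2t$, and for $t>1$ it is equivalent to $(t-3)^2\ge0$. Take $t=\varphi_a/\varphi_v$ and multiply by $\omega_v/\varphi_v\le1$. In both cases we obtain
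\begin{equation}\label{eq:point}
1-\eps\le\sum_{w\in\partial_A(v)}K(w,v)+\frac{9\,\omega_v}{16\,\varphi_a}\one[v\text{ critical}].
\end{equation}

Multiply \eqref{eq:point} by $z_vf_v$, sum over $V^+$, and average over $A_1,\dots,A_Q$. The left side is at least $(1-\eps)(F-\gamma N)$. On the right we use that $f_w>0$ implies $y_w\le\kappa z_w$, while $f_w=0$ implies $K(w,v)=0$.

The first term contributes at most $\kappa\sum z_vz_wf_vK(w,v)$, summed over ordered pairs $v\sim w$ with $f_v,f_w>0$. Suppose that $f_v\le f_w$, and let $t=\varphi_w/\varphi_v\ge1$. Since $t^{1/q}\le1+t/q$,
\begin{align*}
f_vK(w,v)+f_wK(v,w)&\le f_v\Bigl(\frac{t+t^{1/q}}{1+t}+\frac1{16}\Bigr)\\
&\le\bigl(\tfrac{17}{16}+\eps\bigr)\min\{f_v,f_w\}.
\end{align*}
By symmetrization and Lemma~\ref{lem:pairs}, the first term contributes at most $\kappa(\frac{17}{16}+\eps)\frac{59}{16}F$.

By \eqref{eq:cut} and \eqref{eq:crit}, the second term contributes at most
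\[
\tfrac9{16}\sigma(1+\eps)(1+2\eps)\textstyle\sum_ay_af_a\le\frac9{16}\sigma(1+4\eps)\kappa F.
\]
Combining the three estimates,
\[
(1-\eps)(F-\gamma N)\le(1+4\eps)\kappa\rho F\le(1-2\eps)F.
\]
Hence $F\le\gamma N/\eps=\eps^2/|V|$. As $f_v\le z_v$, we have $\sum_vf_v^2\le F$, and Cauchy--Schwarz gives $\sum_vf_v\le\eps$. Since $y_v\ge\kappa z_v-f_v$, the average $\sum_ve_vy_v$ of the values $e(A_i)$ meets the claimed bound.
\end{IEEEproof}

\begin{theorem}\label{thm:heavy}
In deterministic polynomial time one can find an exclusive set $S_H$ with
\[
(1-7\eps)\max_{z\in Z}e\cdot z\le\tfrac{587}{128}e(S_H)+5\eps e_{\max}.
\]
\end{theorem}
\begin{IEEEproof}
Let $z^*$ attain the maximum. Singletons and the empty set are exclusive, so $[0,1/|V|]^V\subseteq Z$. By convexity, $Z$ contains the cube $Y=(1-\eps)z^*+[0,\eps/|V|]^V$.

Run the central-cut ellipsoid method \cite[Ch.~3]{gls} from a ball containing $[0,1]^V$. If the current center $z$ is outside $P_H$, cut with a violated constraint. Otherwise call $\mathtt{SwapRound}(z)$. If it returns an inequality, cut with that inequality. If it returns a set, record the set and make the objective cut $\{z':e\cdot z'\ge e\cdot z\}$.

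The method works with numbers of polynomial length and retains every point of the ball that satisfies all cuts. After polynomially many steps, the ellipsoid has smaller volume than $Y$. Some cut has then removed a point of $Y$. By Lemma~\ref{lem:valid} and $Z\subseteq P_H$, this was an objective cut, so its center had $e\cdot z\ge(1-\eps)e\cdot z^*$. Let $S_H$ be the best recorded set. Lemma~\ref{lem:round} gives $e(S_H)\ge\kappa(1-\eps)e\cdot z^*-\eps e_{\max}$. Multiplying by $\rho<5$ proves the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every fixed integer $h\ge64$, $\mathtt{SSJS}$ is a deterministic polynomial-time algorithm for offline $\EMJS$. It returns a schedule $S$ with
\[
e(S)\ge\frac{128}{1395}\Bigl(1-\frac{32}h\Bigr)\OPT.
\]
In particular, $e(S)\ge\OPT/10.9$ for $h=250000$.
\end{theorem}
\begin{IEEEproof}
Feasibility and running time were shown above. Combine Proposition~\ref{prop:grid} with Theorems~\ref{thm:light} and~\ref{thm:heavy}:
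\[
(1-7\eps)(1-6\eps)\OPT\le\bigl(\tfrac{101}{16}+\tfrac{587}{128}\bigr)e(S)+19\eps e_{\max}.
\]
Since $e_{\max}\le\OPT$, we get $(1-32\eps)\OPT\le\frac{1395}{128}e(S)$.
\end{IEEEproof}

\textbf{Discussion.} The large exponent comes from the construction of $V$ and from $\mathtt{SwapRound}$. Much of the gain survives without either. Let $V$ contain all instances, as in \cite{gke}. An optimal schedule $S^*$ then gives $x=\one_{S^*}\in P_L$ and, by Lemma~\ref{lem:split}(i), $(\lambda_vx_v)_v\in P_H$. Maximize $e\cdot z$ over $P_H$. Applied to indicator vectors $f$, Lemma~\ref{lem:pairs} shows that every nonempty subset of the support of $z$ has a member whose conflicts within that subset have mass at most $59/8$. Under this condition, fractional local ratio \cite{split} finds an exclusive set saving at least $\frac8{59}e\cdot z$. Together with $\mathtt{LoadSearch}$, this gives a deterministic pseudo-polynomial algorithm that solves two linear programs, as $\mathtt{LHJS}$ does. Its ratio is $\frac{219}{16}/(1-14\eps)$, which is below $13.7$ for small $\eps$, and its running time is polynomial in $1/\eps$.

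\section{Conclusion}
We showed that offline $\EMJS$ has a deterministic polynomial-time $10.9$-approximation, improving on the randomized pseudo-polynomial $23$-approximation of \cite{gke}. We do not claim that this constant is optimal. Our ratio is still a sum of two terms, each of which pays for contention on the channels. It remains open whether this contention can be paid for only once, and whether our ratio can be reached in practical running time.

\begin{thebibliography}{99}
\bibitem{gke} C. Gao, N. Kumar, and A. Easwaran, ``Energy-efficient real-time job mapping and resource management in mobile-edge computing,'' arXiv:2506.12686, 2025.
\bibitem{kg} N. Kumar and A. Gautam, ``Adapting multi-stage distributed real-time systems design to vehicular edge computing,'' arXiv:2611.12370, 2026.
\bibitem{fastsa} C. Gao, Y. Gao, M. Yuhas, and A. Easwaran, ``Fault-tolerant offloading framework for real-time applications in mobile edge computing,'' arXiv:2610.26142, 2026.
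\bibitem{agtw} A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese, ``Improved approximation algorithms for non-preemptive throughput maximization,'' in \emph{Proc. STOC}, 2026; arXiv:2603.29451.
\bibitem{ckk} M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov, ``A $(12/11+\eps)$-approximation for nonpreemptive throughput maximization,'' arXiv:2611.24201, 2026.
\bibitem{barnoy} A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber, ``A unified approach to approximating resource allocation and scheduling,'' \emph{J. ACM}, vol.~48, no.~5, 2001.
\bibitem{split} R. Bar-Yehuda, M. M. Halld\'orsson, J. Naor, H. Shachnai, and I. Shapira, ``Scheduling split intervals,'' \emph{SIAM J. Comput.}, vol.~36, no.~1, 2006.
\bibitem{flow} L. Ben Yamin, J. Li, K. Sarpatwar, B. Schieber, and H. Shachnai, ``Maximizing throughput in flow shop real-time scheduling,'' in \emph{Proc. APPROX/RANDOM}, 2020.
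\bibitem{demands} R. Bar-Yehuda and D. Rawitz, ``Using fractional primal-dual to schedule split intervals with demands,'' \emph{Discrete Optim.}, vol.~3, 2006.
\bibitem{fs} S. P. Fekete and J. Schepers, ``New classes of fast lower bounds for bin packing problems,'' \emph{Math. Program.}, vol.~91, 2001.
\bibitem{ks} F. Knox and R. \v{S}\'amal, ``Linear bound for majority colourings of digraphs,'' \emph{Electron. J. Combin.}, vol.~25, 2018.
\bibitem{berman} P. Berman, ``A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs,'' in \emph{Proc. SWAT}, 2000.
\bibitem{faj} S. Fajtlowicz, ``On the size of independent sets in graphs,'' \emph{Congr. Numer.}, vol.~21, 1978.
\bibitem{mr} M. Molloy and B. Reed, \emph{Graph Colouring and the Probabilistic Method}. Springer, 2002.
\bibitem{carr} R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, ``Strengthening integrality gaps for capacitated network design and covering problems,'' in \emph{Proc. SODA}, 2000.
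\bibitem{hm} M. Hajiaghayi and D. Mittal, ``Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection,'' arXiv:2612.07662, 2026.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\end{document}
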